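# Which Kernels Can a Conformal Integrator Use?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel-weighted error integrator proposed at the end of the paper on conformal PID control. It sets each threshold from the past coverage errors at similar covariates. Among the usual translation-invariant kernels, it has long-run coverage exactly for the positive semidefinite ones. For the kernel that counts errors within a fixed distance, we find the exact worst case: the odds of miscoverage are multiplied by the strict kissing number, so a nominal 90% becomes 82%, 64% and 43% in dimensions one, two and three. Our main result shows that failure needs no adversary. Take the Epanechnikov, biweight, triweight or tricube kernel, any fixed saturation function, and any i.i.d. data whose covariates have a density. Almost surely, on all but a vanishing fraction of rounds, the conditional coverage probability is arbitrarily close to 0 or to 1.

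## 1 Introduction

Forecasters are more accurate on some inputs than on others. A method that corrects its prediction sets after mistakes should therefore pay most attention to mistakes made on similar inputs. Angelopoulos, Candès and Tibshirani [ACT23] close their paper on conformal PID control by suggesting that this be done with a kernel. They mention a trailing time window and a binning of the covariates, and leave the choice open. We ask which covariate kernels are safe, and what the others do.

At time $t$ we see $x_t\in\mathbb R^d$, choose a threshold $q_t$, and report the responses whose conformal score is at most $q_t$. Let $s_t$ be the score of the true response. We subtract any forecast of the score (the *scorecaster* of [ACT23]) from both $s_t$ and $q_t$, and assume $|s_t|<b$ for some $b\in(0,\infty]$. Fix $\alpha\in(0,1)$, and put $\mathrm{err}_t=\mathbf 1\{s_t>q_t\}$ and $g_t=\mathrm{err}_t-\alpha$. The basic requirement is *long-run coverage*:
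$$\frac1T\sum_{t=1}^T\mathrm{err}_t\to\alpha. \tag{1}$$

A *kernel* is a symmetric Borel function $K:\mathbb R^d\times\mathbb R^d\to[0,1]$ with $K(x,x)=1$. It is positive semidefinite (PSD) if all its finite Gram matrices are. The *kernel integrator* is
$$u_t(x)=\sum_{i=1}^tK(x_i,x)\,g_i,\qquad q_{t+1}=r_t\big(u_t(x_{t+1})\big),\qquad t\ge0. \tag{2}$$
We center the kernel at the covariate about to be predicted, as the binning example requires.

The *saturation functions* $r_t:\mathbb R\to[-\infty,\infty]$ are nondecreasing, with $r_t(0)=0$, $r_t(h(t))\ge b$ and $r_t(-h(t))\le-b$. Here $h$ is positive, nondecreasing and $o(t)$. Thus
$$u_t(x_{t+1})\ge h(t)\implies \mathrm{err}_{t+1}=0,\qquad u_t(x_{t+1})\le-h(t)\implies\mathrm{err}_{t+1}=1. \tag{3}$$
Examples are the linear integrator $r_t(u)=\eta u$ when $b<\infty$, and the tangent integrator of [ACT23], for which $h(t)\asymp t/\log t$. For $K\equiv1$, it is shown in [ACT23] that (3) implies (1).

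### 1.1 Peek at results: arbitrary sequences

**Theorem 1.** *Let $K(x,y)=\phi(x-y)$ be a kernel with $\phi$ integrable and continuous at $0$. Fix any saturation functions. Then (2) has long-run coverage on every sequence with bounded covariates if and only if $K$ is PSD.*

The Gaussian kernel qualifies. The following standard kernels, written with bandwidth one, do not:

- the *ball* kernel, $\phi(x)=\mathbf 1\{\|x\|\le1\}$;
- the *Epanechnikov*, *biweight* and *triweight* kernels, $\phi(x)=(1-\|x\|^2)_+^j$ for $j=1,2,3$;
- the *tricube* kernel, $\phi(x)=(1-\|x\|^3)_+^3$.

For the ball kernel we can measure the loss exactly. Let $\kappa_d$ be the largest number of points in the closed unit ball of $\mathbb R^d$ with pairwise distances greater than $1$. This is the *strict kissing number*: the largest number of unit vectors with pairwise angles greater than $60^\circ$.

**Theorem 2.** *Use the ball kernel and any saturation functions. On every sequence with bounded covariates, all limit points of $\frac1T\sum_{t\le T}\mathrm{err}_t$ lie in*
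$$\left[\frac{\alpha}{\alpha+\kappa_d(1-\alpha)},\ \frac{\kappa_d\,\alpha}{\kappa_d\,\alpha+1-\alpha}\right].$$
*Each endpoint is the limit on some such sequence.*

| Dimension $d$ | 1 | 2 | 3 |
|---|---|---|---|
| $\kappa_d$ | 2 | 5 | 12 |
| Worst long-run coverage at $\alpha=0.1$ | $9/11$ | $9/14$ | $3/7$ |

Since $\kappa_d$ grows exponentially [CS99], the worst-case coverage decays exponentially with the dimension.

### 1.2 Peek at results: i.i.d. data

One might hope that these failures need a carefully ordered sequence. Suppose instead that the pairs $(x_t,s_t)$ are i.i.d., with $x_t\sim P$. Let $p_t$ be the probability that $\mathrm{err}_t=1$, given the past and $x_t$. Define
$$Q(f)=\iint K(x,y)f(x)f(y)\,dP(x)\,dP(y),$$
$$\beta=\sup\{P(S): Q(f)\ge0\text{ for all bounded }f\text{ vanishing off }S\}.$$
So $\beta$ is the largest share of the population on which the kernel is PSD.

**Theorem 3.** *Let the data be i.i.d., and let $r_t=r$ and $h(t)=h$ be independent of $t$. Suppose $K$ is continuous at every point of the diagonal and at $P\times P$-almost every point. Then almost surely, for every $\varepsilon>0$,*
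$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbf 1\{\varepsilon\le p_t\le1-\varepsilon\}\le\beta .$$

If $P$ has a density, then $\beta=0$ for the Epanechnikov, biweight, triweight and tricube kernels (Section 3.1). On nearly every round, the prediction set is then either almost certain to cover or almost certain to miss.

This holds for every score distribution allowed above, every bandwidth and every learning rate. It holds even when the scores are independent of the covariates and the scorecaster is exactly right, so that switching the integrator off would give $p_t\equiv\alpha$. Section 3.3 shows that in this benign situation (1) itself can fail with probability one.

### 1.3 Related work

Long-run coverage on arbitrary sequences originates with [GC21]. Covariate-dependent guarantees are known for groups, linear classes and reproducing kernel Hilbert spaces [BGJ+22, ZS24, RKR25, AJT25, PR25]. The kernel methods among these assume a PSD kernel. The "if" half of Theorem 1 is the standard potential argument of defensive forecasting [VTS05], and we claim no novelty for it. Our results concern the kernels that this work excludes.

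Recent papers quantify what a valid global coverage constraint costs on i.i.d. data, in conditional coverage [GBM26] and in set size [Liu26]. They do not treat kernel feedback. In batch conformal prediction, naive kernel weighting is known to need a correction [Gua23, HB25], but no feedback loop is present there.

Our proofs have several relatives. The dichotomy in Theorem 1 resembles the one for Gauss–Seidel iteration [Rei49]. Theorem 2 uses a covering argument in the tradition of Besicovitch and Stone [Sto77], and Aldaz [Ald21] connects such arguments to kissing numbers.

The potential in Section 2.4 adapts the analysis of fictitious play [MS96] and of herding as a conditional gradient method [BLO12]. Avoidance of unstable equilibria is known for smooth finite-dimensional stochastic approximation [Pem90] and for best-response dynamics in generic finite potential games [SMK18]. Those results do not apply here, since our state is a function and we assume no smoothness or genericity of the response.

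## 2 Analysis

Sections 2.1–2.3 treat arbitrary sequences. Sections 2.4–2.6 prove Theorem 3.

### 2.1 Positive semidefinite kernels

Let $V_t=\sum_{i,j\le t}K(x_i,x_j)g_ig_j$. By symmetry of $K$,
$$V_{t+1}-V_t=2g_{t+1}u_t(x_{t+1})+g_{t+1}^2. \tag{4}$$

**Proposition 1.** *If $K$ is PSD, then $\sup_x|u_T(x)|\le\sqrt{T(2h(T)+1)}$ on every sequence.*

*Proof.* By (3), $g_{t+1}u_t(x_{t+1})\le h(t)$. Hence $V_T\le T(2h(T)+1)$. Cauchy–Schwarz for the form defined by $K$ gives $u_T(x)^2\le K(x,x)V_T$. ∎

### 2.2 Self-reinforcing sequences

When $K$ is not PSD, errors at some points and successes at others can push all the thresholds involved in the wrong direction. The next result produces such a pattern from a standing start.

**Proposition 2.** *Suppose $K$ is not PSD on some finite set. Then that set contains points $z_1,\dots,z_m$ with labels $\gamma_j\in\{-\alpha,1-\alpha\}$, and there are a periodic index sequence $j_1,j_2,\dots$ and $\lambda>0$, such that*
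$$\gamma_{j_t}\sum_{i<t}K(z_{j_i},z_{j_t})\,\gamma_{j_i}\le-\lambda(t-1)\quad\text{for all }t\ge1, \tag{5}$$
*and the labels $\gamma_{j_t}$ have positive sum over a period.*

*Proof.* Take a minimal subset $z_1,\dots,z_m$ whose Gram matrix $G$ is not PSD. Then $w^\top Gw\ge0$ whenever $w$ has a zero coordinate. An eigenvector with negative eigenvalue therefore has no zero coordinate, and lies in
$$\mathcal V=\{v: v_j(Gv)_j<0\text{ for all }j\}.$$
This set is open and invariant under multiplication by nonzero reals, so it contains some $v$ with $\sum_jv_j>0$. Let $\gamma_j$ be the label with the sign of $v_j$. After perturbing and rescaling, we may assume $v_j=n_j\gamma_j$ with positive integers $n_j$.

We build a word of length $n=\sum_jn_j$ that uses letter $j$ exactly $n_j$ times. The first letter is arbitrary. Given a nonempty incomplete word, let $c_j$ be $\gamma_j$ times the number of uses of $j$ so far. We claim that some letter $j$, not yet used up, has $\gamma_j(Gc)_j<0$.

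- If no letter is used up, note that $v^\top Gc=\sum_jc_j(Gv)_j<0$. So $v_j(Gc)_j<0$ for some $j$.
- Otherwise $w=v-c$ is nonzero and has a zero coordinate. Then $w^\top Gc=w^\top Gv-w^\top Gw<0$. So $w_j(Gc)_j<0$ for some $j$.

Append such a letter and continue. Then repeat the finished word forever.

Let $c_0$ be the smallest modulus among the negative numbers $\gamma_j(Gv)_j$ and the negative numbers $\gamma_j(Gc)_j$ selected above. For $t=kn+l$ with $1\le l\le n$, the left side of (5) is at most $-c_0(k+\mathbf 1\{l\ge2\})$. This gives (5) with $\lambda=c_0/n$. ∎

To turn labels into data, fix $0<b_0<b$ and give the point $z_j$ the score $b_0\operatorname{sign}(\gamma_j)$. Since $r_t$ is nondecreasing and vanishes at $0$,
$$x_{t+1}=z_j\ \text{ and }\ \gamma_j\,u_t(z_j)\le0\quad\implies\quad g_{t+1}=\gamma_j. \tag{6}$$

*Proof of Theorem 1.* If $K$ is not PSD, take $x_t=z_{j_t}$ from Proposition 2. By (5), (6) and induction, $g_t=\gamma_{j_t}$ for all $t$. The miscoverage rate therefore converges to a number above $\alpha$.

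If $K$ is PSD and $\|x_t\|\le L_0$ for all $t$, then for every $L>L_0$,
$$\Big|\sum_{t\le T}g_t\Big|\int\phi=\Big|\int u_T(x)\,dx\Big|\le\operatorname{vol}\{\|x\|\le L\}\,\sup_x|u_T(x)|+T\int_{\|x\|>L-L_0}\phi .$$
Here $\int\phi>0$ by continuity at $0$. Divide by $T$, apply Proposition 1, and let first $T$ and then $L$ tend to infinity. ∎

The counterexample works for every non-PSD kernel, whether or not it is translation invariant.

It also has an i.i.d. version, valid for all saturation functions. Draw the letters independently with probabilities $n_j/n$. With positive probability the first $Ln$ letters spell $L$ copies of the word. Let $w_k$ be the vector of label totals of the next $k$ letters. Since $w_k/k\to v/n$, we have $\sup_{k,j}\gamma_j(Gw_k)_j<\infty$ almost surely. For large $L$ this supremum is at most $Lc_0$ with positive probability. On these two independent events (6) applies forever, and (1) fails.

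### 2.3 Covering backward in time

We next limit how far coverage can drift. Let the covariates lie in a set $\mathcal X$, and fix $\theta\in(0,1]$. Call $Z\subseteq\mathcal X$ *separated* if $K(z,z')<\theta$ for all distinct $z,z'\in Z$.

**Proposition 3.** *Suppose every separated $Z$ has at most $m$ points and satisfies $\sum_{z\in Z}K(x,z)\le\kappa\theta$ for all $x\in\mathcal X$. Then on every sequence,*
$$\sum_{t\le T}(g_t)_+\le\kappa\sum_{t\le T}(g_t)_-+\frac{m(h(T)+1)}{\theta}.$$
*The same holds with the positive and negative parts exchanged.*

*Proof.* List the rounds up to $T$ on which an error occurred. Let $t_1$ be the last one. Remove from the list the set $J_1$ of rounds $i$ with $K(x_i,x_{t_1})\ge\theta$. Let $t_2$ be the last remaining round, remove the corresponding set $J_2$, and continue until the list is empty. The points $x_{t_k}$ are distinct and form a separated set. No round in $J_k$ is later than $t_k$.

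Round $t_k$ was an error, so (3) gives $u_{t_k-1}(x_{t_k})<h(T)$. Since $K\ge0$,
$$h(T)+1\ge u_{t_k}(x_{t_k})\ge\theta(1-\alpha)|J_k|-\sum_{i\le T}K(x_i,x_{t_k})(g_i)_-.$$
Sum over $k$ and divide by $\theta$. For the second inequality, run the same argument on the covered rounds. ∎

*Proof of Theorem 2.* Apply Proposition 3 with $\theta=1$ and $\kappa=\kappa_d$. Bounded covariates make $m$ finite. Any limit point $a$ of the miscoverage rate thus satisfies
$$(1-\alpha)a\le\kappa_d\,\alpha(1-a),\qquad \alpha(1-a)\le\kappa_d(1-\alpha)a.$$
These inequalities define the stated interval.

For sharpness, take $\kappa_d$ points of the unit ball with pairwise distances above $1$, and call them leaves. Give the origin one of the two labels and all the leaves the other. Let $A$ be the absolute total of the labels played at the origin, and $B$ the absolute total at each leaf. Starting from $A=B=0$, repeat the following step.

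- If $B\le A$, play each leaf once. Leaves do not affect one another, so at each of them $\operatorname{sign}(\gamma)\,u=B-A\le0$.
- If $B>A$, play the origin. There $\operatorname{sign}(\gamma)\,u=A-\kappa_dB<0$.

By (6), each $g_t$ equals the label played. Also $|A-B|\le1$ after every step, so the ratio of the leaves' combined total to the origin's tends to $\kappa_d$. The two ways of assigning the labels give the two endpoints. ∎

The proof applies to any $\{0,1\}$-valued kernel with $m<\infty$. The sharp constant is then the largest number of neighbors of one point that are pairwise non-neighbors. It equals $1$ exactly when being neighbors is transitive. Among these kernels, the binnings suggested in [ACT23] are therefore the only ones with long-run coverage.

### 2.4 Energy descent

We now assume the hypotheses of Theorem 3. The plan is as follows. The running average of the conditional coverage error performs a noisy descent on the energy $Q$. If the outcome remains uncertain on a set where $Q$ is indefinite, the data can spell out a self-reinforcing sequence there. Doing so lowers the expected final energy by a fixed amount. But that expectation is a bounded martingale, so such opportunities must run out.

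Let $p(x,u)=\mathbb P(s_1>r(u)\mid x_1=x)$. This is nonincreasing in $u$, equals $0$ for $u\ge h$, and equals $1$ for $u\le-h$. A *profile* is a Borel function with values in $I=[-\alpha,1-\alpha]$. The main examples are
$$e_t(x)=p(x,u_t(x))-\alpha,\qquad \bar e_T=\frac1T\sum_{t=0}^{T-1}e_t .$$
Inner products and $\|\cdot\|_1$ are taken with respect to $P$. We write $Kf=\int K(y,\cdot)f(y)\,dP(y)$, so that $Q(f)=\langle f,Kf\rangle$, and $|Kf|\le1$ for a profile. The symbols $\mathbb E_t$ and $\mathbb P_t$ denote integration over the future, with the first $t$ observations held fixed.

Put $M_t=u_t-\sum_{i=0}^{t-1}Ke_i$. For each $x$, the process $M_t(x)$ is a martingale whose increments have modulus at most $2$ and conditional variance at most $1$. Hence
$$\mathbb E_t\|M_{t+n}-M_t\|_1\le\sqrt n. \tag{7}$$
It follows that almost surely, for every $N$,
$$\frac{\|M_T\|_1}{T}\to0,\qquad\limsup_{T\to\infty}\frac1T\sum_{t=N}^T\|M_t-M_{t-N}\|_1\le\sqrt N. \tag{8}$$
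For the first claim, use Borel–Cantelli along $T=k^4$ and then the bound on the increments. For the second, apply the strong law for bounded martingale differences within each residue class modulo $N$.

Define the final energy and its forecast by
$$Q_\infty=\limsup_{T\to\infty}Q(\bar e_T),\qquad Y_t=\mathbb E_tQ_\infty .$$
Then $Y_t$ is a martingale in $[-1,1]$, and $\sum_t\mathbb E(Y_{t+n}-Y_t)^2\le n$. So almost surely,
$$Y_t\to Q_\infty,\qquad\mathbb E_t(Y_{t+n}-Y_t)^2\to0\ \text{ for every fixed }n. \tag{9}$$

We will bound $Y_t$ in terms of the current state $u_t$. Let
$$\rho(u)=\max_{a\in I}(-au)=\alpha u_++(1-\alpha)u_-,\qquad \Gamma(u,a)=\rho(u)+au\quad(a\in I).$$
Then $0\le\Gamma(u,a)\le|u|$, and $\Gamma$ is positively homogeneous in $u$. Moreover $\Gamma(u,a)=0$ when $a$ is the endpoint of $I$ with sign opposite to $u$. Write $[u]$ for $u$ clipped to $[-2,2]$.

**Proposition 4.** *For every history up to time $t$, every profile $f$ and every integer $N\ge1$,*
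$$Y_t\le Q(f)+2\int\Gamma\big([u_t/N-Kf],\,f\big)\,dP+\frac{2h+5}{\sqrt N}.$$

The bound does not deteriorate with $t$. Covariates at which $|u_t|$ is much larger than $N$ add nothing to the integral, provided $f$ takes the saturated value there.

*Proof.* Let $w=u_t-NKf$. For $m\ge N$, write $\tau=t+m-N$ and define
$$f_m=\frac1m\Big(Nf+\sum_{i=t}^{\tau-1}e_i\Big),\qquad a_m=[w/m],\qquad\Psi_m=Q(f_m)+2\int\Gamma(a_m,f_m)\,dP.$$
Each $f_m$ is a profile, and $u_\tau=w+mKf_m+\xi_m$ with $\xi_m=M_\tau-M_t$.

Pointwise, $a_{m+1}$ has the same sign as $a_m$ and no larger modulus. Hence $\Gamma(a_{m+1},\cdot)\le\Gamma(a_m,\cdot)$. Since $f_{m+1}-f_m=(e_\tau-f_m)/(m+1)$ and $|e_\tau-f_m|\le1$, expanding $Q$ gives
$$\Psi_{m+1}-\Psi_m\le\frac2{m+1}\langle y,\,e_\tau-f_m\rangle+\frac1{(m+1)^2},\qquad y=Kf_m+a_m .$$

Let $y'=Kf_m+w/m=(u_\tau-\xi_m)/m$. Because $|Kf_m|\le1$, the functions $y$ and $y'$ have the same sign, and $|y|\le|y'|$. We claim that pointwise
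$$y\,(e_\tau-f_m)\le(h+|\xi_m|)/m .$$
This is clear where $|y'|$ is at most the right side. Elsewhere $|u_\tau|>h$, and $u_\tau$ has the sign of $y$. There $e_\tau$ is the endpoint of $I$ that minimizes $a\mapsto ya$, so the left side is nonpositive.

Summing and using (7),
$$\mathbb E_t\sup_m\Psi_m\le\Psi_N+\sum_{m\ge N}\frac{2h+1+2\sqrt m}{m(m+1)}\le\Psi_N+\frac{2h+1}N+\frac4{\sqrt N}.$$
Finally, $Q(f_m)\le\Psi_m$ and $\sup_x|f_m-\bar e_\tau|\to0$. Therefore $Q_\infty\le\sup_m\Psi_m$. ∎

### 2.5 Random kicks

Fix $\varepsilon\in(0,1/2)$, and define the *free set*
$$F_t=\{x:\varepsilon\le p(x,u_t(x))\le1-\varepsilon\}.$$
A large free set lets the state move in a direction of negative energy, with a probability that does not depend on $t$.

**Proposition 5.** *For every $\beta'>\beta$ there is an integer $k\ge1$ with the following property. Given any history up to time $t$, any Borel $S\subseteq F_t$ with $P(S)\ge\beta'$, and any $n\ge2k+2$, there is a function $v$ vanishing off $S$ such that*
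$$|v|\le k,\qquad Q(v)\le-\frac1{2k},\qquad\mathbb P_t\big(\|u_{t+n}-u_t-nKv\|_1\le2\sqrt n\big)\ge\frac12\Big(\frac\varepsilon k\Big)^n .$$

*Proof.* Call a set $S$ *$k$-rich* if there are subsets $U_1,U_2,\ldots\subseteq S$ with $P(U_i)\ge1/k$, and labels $\gamma_i\in\{-\alpha,1-\alpha\}$, such that
$$\gamma_i\sum_{l<i}K(y_l,y_i)\gamma_l\le-\frac{i-1}k\quad\text{for all }i\text{ and all choices }y_l\in U_l. \tag{10}$$

We first show that for some $k$, every $S$ with $P(S)\ge\beta'$ is $k$-rich. If not, choose a counterexample $S_k$ for each $k$. Along a subsequence, $\mathbf 1_{S_k}$ converges weakly in $L^2(P)$ to some $\psi$ with $0\le\psi\le1$ and $\int\psi\,dP\ge\beta'$. The set $S_*=\{\psi>0\}$ has measure greater than $\beta$. So $Q(f)<0$ for some bounded $f$ vanishing off $S_*$.

Draw $z_1,\dots,z_m$ independently from $P(\cdot\mid S_*)$. For large $m$,
$$\mathbb E\sum_{j,l}f(z_j)f(z_l)K(z_j,z_l)=\frac{m(m-1)\,Q(f)}{P(S_*)^2}+O(m)<0.$$
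Hence $K$ fails to be PSD on some finite subset of the support of $P(\cdot\mid S_*)$ all of whose pairs are continuity points of $K$.

Apply Proposition 2 to this subset. Choose open neighborhoods $O_j$ of the resulting points so that $K$ stays within $\lambda/2$ of $K(z_j,z_l)$ on $O_j\times O_l$. Along the subsequence, $P(S_k\cap O_j)\to\int_{O_j}\psi\,dP>0$. By (5), the sets $U_i=S_k\cap O_{j_i}$ make $S_k$ $k$-rich for large $k$. This is a contradiction.

Now fix such a $k$, take $U_i$ and $\gamma_i$ for the given $S$, and set
$$v=\frac1n\sum_{i=1}^n\gamma_i\frac{\mathbf 1_{U_i}}{P(U_i)}.$$
Then $|v|\le k$. Averaging (10) gives $n^2Q(v)\le n-n(n-1)/k$, so $Q(v)\le-1/(2k)$.

With probability at least $k^{-n}$, we have $x_{t+i}\in U_i$ for all $i\le n$. Given this event, $\sum_i\gamma_iK(x_{t+i},\cdot)$ has mean $nKv$ and pointwise variance at most $n$. By Markov's inequality, it lies within $2\sqrt n$ of $nKv$ in $L^1(P)$ with probability at least $1/2$.

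Condition on such covariates, and suppose $g_{t+l}=\gamma_l$ for all $l<i$. Then (10) gives
$$\gamma_i\big(u_{t+i-1}(x_{t+i})-u_t(x_{t+i})\big)\le0.$$
Since $p(x,\cdot)$ is nonincreasing and $x_{t+i}\in F_t$, the outcome $g_{t+i}=\gamma_i$ has conditional probability at least $\varepsilon$. So all $n$ labels occur with probability at least $\varepsilon^n$, and then $u_{t+n}-u_t=\sum_i\gamma_iK(x_{t+i},\cdot)$. ∎

### 2.6 Putting it all together

*Proof of Theorem 3.* It suffices to treat each rational $\varepsilon\in(0,1/2)$. By the martingale strong law, we need only show that $\limsup_T\frac1T\sum_{t\le T}P(F_t)\le\beta$ almost surely. Fix a sample path satisfying (8) and (9), and suppose this limsup exceeds $\beta+3\delta$ for some $\delta>0$.

Choose a sequence of horizons attaining the limsup, and a free ultrafilter on that sequence. For a bounded sequence $a_t$, let $\operatorname{Av}a_t$ be the limit of $\frac1T\sum_{t\le T}a_t$ along the ultrafilter. This average is linear, monotone and shift invariant, and it ignores finitely many terms.

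Let $N\ge h$ be a large integer. Call a nonnegative sequence depending on $N$ *negligible* if its average tends to $0$ as $N\to\infty$. Below, $C$ denotes constants depending only on $h$.

*Step 1: separating the scales.* The function $L\mapsto\operatorname{Av}P(|u_t|\le L)$ is nondecreasing and bounded, so it converges as $L\to\infty$. Hence $P(\sqrt N<|u_t|\le4N)$ is negligible. For $t\ge N$, split the covariate space into
$$H_t=\{|u_t|>4N\},\qquad Z_t=\{|u_t|\le\sqrt N,\ |u_{t-N}|\le\sqrt N\},$$
and the remainder $W_t$. Since $|u_t-u_{t-N}|\le N$, at each point of $W_t$ one of $|u_t|$ and $|u_{t-N}|$ lies in $(\sqrt N,4N]$. So $P(W_t)$ is negligible.

Define
$$f_t=\frac1N\sum_{i=t-N}^{t-1}e_i,\qquad\nu_t=Kf_t-\frac{u_t-u_{t-N}}N,\qquad\Delta_t=P(W_t)+\|\nu_t\|_1+\frac1{\sqrt N}.$$
We have $\nu_t=-(M_t-M_{t-N})/N$, so $\Delta_t$ is negligible by (8). Treating $Z_t$ and $W_t$ separately gives
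$$\int_{H_t^c}\Big(|Kf_t|+\frac{|u_t|+|u_{t-N}|}N\Big)dP\le10\Delta_t. \tag{11}$$
On $H_t$, all of $u_{t-N},\dots,u_t$ have the same sign and modulus above $3N$. So on $H_t$ the profile $f_t$ is the endpoint of $I$ with sign opposite to $u_t$.

*Step 2: recent energy matches final energy.* Put $R_t=\int\rho(u_t)\,dP$. On $H_t$ we have $\rho(u_t)-\rho(u_{t-N})=-f_t\,(u_t-u_{t-N})$. Together with (11), this gives
$$\Big|Q(f_t)+\frac{R_t-R_{t-N}}N\Big|\le11\Delta_t .$$
Since $|R_t-R_{t-1}|\le1$, the mean of $(R_t-R_{t-N})/N$ up to time $T$ is $R_T/T+O(N/T)$. By the definition of $\rho$,
$$R_T/T\ge-\langle\bar e_T,u_T\rangle/T\ge-Q(\bar e_T)-\|M_T\|_1/T.$$
Therefore
$$\operatorname{Av}Q(f_t)\le Q_\infty+11\operatorname{Av}\Delta_t. \tag{12}$$

Next apply Proposition 4 with $f=f_t$. On $H_t$ the integrand vanishes, because $u_t/N-Kf_t$ has the sign of $u_t$. Off $H_t$ it is controlled by (11). Hence $Q(f_t)+C\Delta_t-Y_t\ge0$. By (9) and (12), this nonnegative sequence is negligible. So $(Q(f_t)-Y_t)_+$ is negligible too.

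*Step 3: finding room to move.* Let $S_t$ be the set of $x\in F_t$ that also lie in at least $\delta N$ of the sets $F_{t-N},\dots,F_{t-1}$. Fix $x$ and a block of $N$ consecutive times. Among the times in the block with $x\in F_t$, only the first $\lceil\delta N\rceil$ can have $x\notin S_t$. Thus
$$\operatorname{Av}P(S_t)\ge\operatorname{Av}P(F_t)-\delta-1/N\ge\beta+2\delta-1/N.$$
Call $t$ *eligible* if $P(S_t)\ge\beta+\delta$. Under $\operatorname{Av}$, the eligible times have density at least $\delta-1/N$.

On $S_t$, the profile $f_t$ is at distance at least $\delta\varepsilon$ from both ends of $I$. Also $|u_t|<h$ on $F_t$, so $S_t$ is disjoint from $H_t$.

*Step 4: the kick.* Take $k$ from Proposition 5 with $\beta'=\beta+\delta$, and put
$$n=\lfloor\delta\varepsilon N/k\rfloor,\qquad c=\delta^2\varepsilon^2/(8k^3).$$
For large $N$ we have $n\ge2k+2$ and $(n/N)^2/(2k)\ge2c$.

At an eligible time $t$, let $v$ be given by Proposition 5 for $S=S_t$. Since $|nv/N|\le\delta\varepsilon$, the function $f'=f_t+(n/N)v$ is a profile. It agrees with $f_t$ on $H_t$. By (11),
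$$Q(f')=Q(f_t)+\frac{2n}N\langle v,Kf_t\rangle+\frac{n^2}{N^2}Q(v)\le Q(f_t)+20\Delta_t-2c .$$

On the event in Proposition 5, apply Proposition 4 at time $t+n$ with the profile $f'$. On $H_t$, the function $u_{t+n}$ has the sign of $u_t$ and modulus above $3N$, so the integrand again vanishes. Off $H_t$, write
$$\frac{u_{t+n}}N-Kf'=\Big(\frac{u_t}N-Kf_t\Big)+\frac{u_{t+n}-u_t-nKv}N .$$
The modulus of this has integral at most $12\Delta_t$ over $H_t^c$. So, with $\mathbb P_t$-probability at least $\frac12(\varepsilon/k)^n$,
$$Y_{t+n}\le Y_t+\big\{(Q(f_t)-Y_t)_++C\Delta_t\big\}-2c .$$

The term in braces is negligible, and $c$ does not depend on $N$. By Markov's inequality, we can fix $N>4/\delta$ so large that this term exceeds $c$ only on a set of times of density below $\delta/2$. This also fixes $n$. Infinitely many eligible times remain, and at each of them
$$\mathbb E_t(Y_{t+n}-Y_t)^2\ge\tfrac12c^2(\varepsilon/k)^n.$$
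This contradicts (9). ∎

## 3 Examples

Throughout this section the hypotheses of Theorem 3 hold, and $P$ has a Lebesgue density.

### 3.1 Standard smoothing kernels

**Proposition 6.** *For the Epanechnikov, biweight, triweight and tricube kernels, $\beta=0$.*

*Proof.* Suppose $P(S)>0$ and $Q\ge0$ on bounded functions vanishing off $S$. Approximating point masses by normalized indicators shows that the continuous kernel $K$ is PSD on the support of $P(\cdot\mid S)$. That support has positive Lebesgue measure. By continuity of translation in $L^1$, it contains arithmetic progressions of any given length with arbitrarily small step $\sigma$.

For $(1-\|x\|^2)_+^j$, take a progression of $2j+1$ points with diameter below $1$. Its Gram matrix is congruent, through an invertible Vandermonde matrix, to the matrix $J$ whose entry $J_{k,l}$ is the coefficient of $y^kz^l$ in $(1-(y-z)^2)^j$. We have $J_{2j,2j}=0$ and $J_{2j,0}\ne0$, so $J$ is not PSD.

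For the tricube kernel, the weights $(1,-2,1)$ on a three-point progression give the quadratic form $-24\sigma^3+O(\sigma^6)$. This is negative for small $\sigma$. ∎

For these kernels, Theorem 3 and the martingale strong law give, for every $\varepsilon\in(0,1/2)$,
$$\frac1T\sum_{t\le T}\big|\mathrm{err}_t-\mathbf 1\{p_t>1-\varepsilon\}\big|\to0\quad\text{almost surely}.$$
Indeed, for every $\varepsilon'<\varepsilon$, each summand has conditional mean at most $\varepsilon'+\mathbf 1\{\varepsilon'\le p_t\le1-\varepsilon'\}$.

If the covariates are bounded, Proposition 3 with $\theta=1/2$ shows that errors have positive lower frequency. So a positive fraction of rounds have conditional coverage below $\varepsilon$, and that fraction does not shrink with $\varepsilon$.

### 3.2 Gaussian versus Epanechnikov

Suppose the scorecaster is exact, meaning $\mathbb P(s_t>0\mid x_t)=\alpha$. Suppose also that the conditional density of the score is at most $L$, and take $r(u)=\eta u$. Then
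$$-u\,(p(x,u)-\alpha)\ge\frac{(p(x,u)-\alpha)^2}{\eta L}.$$
For a PSD kernel such as the Gaussian, $V_T\ge0$. Taking expectations in (4) gives
$$\frac1T\sum_{t\le T}\mathbb E(p_t-\alpha)^2\le\frac{\eta L}2 .$$
For the Epanechnikov kernel, Theorem 3 shows that the same quantity has liminf at least $\min(\alpha,1-\alpha)^2$ for every $\eta>0$. A small learning rate thus makes the first kernel harmless in the long run, but cannot do so for the second.

### 3.3 The effect on marginal coverage

Extreme conditional coverage could still average out to the nominal level. For a wide Epanechnikov kernel it does not.

**Proposition 7.** *Use the Epanechnikov kernel, and let the support of $P$ have diameter at most $1$. Suppose that for some $\varepsilon_0>0$ we have $\varepsilon_0\le p(x,u)\le1-\varepsilon_0$ for all $x$ and all $|u|\le1$. Then there is $c>0$, depending only on $P$ and $\alpha$, such that almost surely*
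$$\liminf_{T\to\infty}\Big|\frac1T\sum_{t\le T}\mathrm{err}_t-\alpha\Big|\ge c .$$

The proof is in Appendix A. For example, let $x_t$ be uniform on $[0,1]$, and let $s_t$ be independent of it and uniform on $(\alpha-1,\alpha)$. The constant threshold $0$ then has exact conditional coverage. Yet the linear integrator with any $0<\eta<\min(\alpha,1-\alpha)$ violates (1) almost surely, by a margin independent of $\eta$.

## 4 Discussion

In regression, the shape of a smoothing kernel is usually a minor choice. Inside an error integrator it decides whether the feedback corrects errors or reinforces them. If compact support is wanted, one can replace $\phi$ by $(\phi*\phi)/\int\phi^2$. This kernel is PSD, so Theorem 1 applies to it.

Our results have limits. Theorem 3 gives no useful bound on how soon the collapse appears, and it requires a saturation function that is fixed in time. For the time-varying tangent integrator we have Theorems 1 and 2 and the i.i.d. example of Section 2.2, but no almost sure statement. Outside the PSD case, we know the exact worst-case coverage only for $\{0,1\}$-valued kernels.

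We end with an extension to the sums of integrators at several resolutions that are also suggested in [ACT23]. Adding safe terms need not repair an unsafe one.

**Proposition 8.** *Let $b<\infty$, and let the threshold be a finite sum of linear kernel integrators with positive learning rates. Suppose one kernel is the ball or Epanechnikov kernel, and the others are Gaussian or constant. Then (1) fails on some periodic sequence.*

*Proof.* The sum is a linear integrator whose kernel is a convex combination of the given ones. By Section 2.2, it suffices to show that this kernel is not PSD on a line.

In the ball case, the kernel is continuous at $0$ but not everywhere, which is impossible for a positive definite function.

In the Epanechnikov case, the Fourier transform of $(1-y^2)_+$ is $4(\sin\omega-\omega\cos\omega)/\omega^3$. This equals $-4/\omega^2$ at positive multiples of $2\pi$. The Gaussian transforms decay faster, and constants contribute only an atom at $0$. So the transform of the combination is negative on some interval, and by Bochner's theorem the kernel is not PSD. ∎

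The constant kernel gives the ordinary quantile tracker. An arbitrarily small local term of this kind therefore removes the tracker's coverage guarantee.

## Appendix A: Proof of Proposition 7

Translate so that $\|x\|\le1$ on the support of $P$. Put
$$E_t=\sum_{i\le t}g_i,\qquad A_t=\sum_{i\le t}g_ix_i,\qquad B_t=\sum_{i\le t}g_i\|x_i\|^2.$$
On the support, $K(x,y)=1-\|x-y\|^2$. Hence
$$u_t(x)=E_t-B_t+2A_t^\top x-E_t\|x\|^2,\qquad V_t=E_t^2+2\|A_t\|^2-2E_tB_t .$$
Since $P$ has a density, the linear map from $(E_t,A_t,B_t)$ to $u_t\in L^1(P)$ is injective. Recall that $R_t=\int\rho(u_t)\,dP$. By equivalence of norms, there is $C_1=C_1(P,\alpha)$ such that $|u_t|\le C_1R_t$ on the support and $|V_t|\le C_1R_t^2$.

Let $D_T=\sum_{t<T}R_t$ and take $\varepsilon<\varepsilon_0$. Off $F_t$ we have $|u_t|>1$. By Theorem 3 and Proposition 6, $\sum_{t<T}P(F_t)=o(T)$ almost surely. Hence $\liminf_T D_T/T\ge\min(\alpha,1-\alpha)$.

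Write $u=u_t(x_{t+1})$. If $|u|>1$ and $g_{t+1}$ has sign opposite to $u$, the increment (4) is at most $-\rho(u)$. This has conditional probability at least $1-\varepsilon$ when $x_{t+1}\notin F_t$. It is certain when $|u|\ge h$, since our hypothesis forces $h>1$. When $|u|<h$, the increment is always at most $-\rho(u)+3h+1$. Therefore
$$\mathbb E_t(V_{t+1}-V_t)\le-R_t+(3h+1)\big(P(F_t)+\varepsilon\big).$$
As $\varepsilon$ is arbitrary, these conditional means sum over $t<T$ to at most $-D_T+o(T)$.

The centered increments of $V_t$ are $O(R_t+1)$. Since $R_0=0$ and $|R_{t+1}-R_t|\le1$, we have $R_t^2\le2D_{t+1}$. So
$$\sum_t\frac{R_t^2+1}{(1+D_{t+1})^2}\le\sum_t\frac{\sqrt2\,(D_{t+1}-D_t)}{(1+D_{t+1})^{3/2}}+\sum_t\frac1{(1+D_{t+1})^2}<\infty .$$
The sequence $D_{t+1}$ is predictable and increases to infinity. By the martingale strong law, the centered increments sum to $o(D_T)$. Thus $V_T\le-D_T/2$ for all large $T$.

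It follows that $D_{T+1}-D_T=R_T\ge\sqrt{D_T/(2C_1)}$ for all large $T$, and so $\liminf_T D_T/T^2\ge1/(8C_1)$. Finally, $|B_T|\le T$ gives
$$2T|E_T|\ge2E_TB_T\ge-V_T\ge D_T/2$$
for all large $T$. Hence $\liminf_T|E_T|/T\ge1/(32C_1)$. ∎
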